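\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nxt}{\mathord{\raisebox{0.25ex}{\scriptsize$\bigcirc$}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qd}{\mathcal{Q}[\Diamond]}
\newcommand{\Qpd}{\mathcal{Q}_p[\Diamond]}
\newcommand{\Qpnd}{\mathcal{Q}_p[\nxt\Diamond]}
\newcommand{\Qint}{\mathcal{Q}_{\mathit{in}}}

\title{Counting Extremal Separators for Temporal Instance Queries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query separates a set of labelled data examples if it is true in the positive ones and false in the negative ones. Jung, Ryzhikov, Wolter and Zakharyaschev proved, for three classes of temporal path queries, that counting the most specific or the most general separators is $\sharp$P-complete, and that deciding whether there is exactly one is US-complete. They proved the same for most general separators among all queries built with conjunction and `eventually'. We give a short proof of this theorem whose only external ingredient is the parsimonious Cook--Levin theorem. It also yields their refined lower bounds for bounded signatures, and improves one of these from four positive examples and three atoms to two positive examples and two atoms.
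\end{abstract}

\section{Introduction}

A query \emph{separates} a collection of labelled data examples if it holds in all of the positive examples and in none of the negative ones. A query class usually contains many separators, ordered by entailment. The strongest are called \emph{most specific} and the weakest \emph{most general}. When there are finitely many separators, these two boundaries determine all the others~\citep{Mitchell82}. It is therefore natural to ask how large each boundary is, and whether it consists of a single query.

\citet{Jung24} answered both questions for queries in linear temporal logic built with $\land$, $\nxt$ (next) and $\Diamond$ (eventually). Their main theorem concerns the class $\Qpnd$ of \emph{path queries}
\begin{equation}\label{eq:path}
\rho_0 \land o_1(\rho_1 \land o_2(\rho_2 \land \dots \land o_n\rho_n)),
\end{equation}
where $o_i\in\{\nxt,\Diamond\}$ and each $\rho_i$ is a conjunction of atoms, and its subclasses $\Qpd$ of $\nxt$-free queries and $\Qint$ of interval queries. For each class and either boundary, counting is $\sharp$P-complete and uniqueness is US-complete. The theorem also covers most general separators in the class $\Qd$ of all $\nxt$-free queries, which may branch.

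\begin{example}
Write a data instance as the sequence of the sets of atoms that hold at times $0,1,\dots$ Let $\emptyset\{A,B\}\{C\}$ and $\emptyset\emptyset\{A,B\}\{C\}$ be positive, and let $\emptyset\{A,B\}\emptyset\{C\}$ be negative. Up to equivalence, three path queries separate them. The most specific one is $\Diamond(A\land B\land\nxt C)$, and the most general ones are $\Diamond(A\land\nxt C)$ and $\Diamond(B\land\nxt C)$.
\end{example}

The original upper bounds rest on two lemmas about containment and five constructions of `frontiers', which are sets of queries lying just above or just below a given one. The lower bounds come with refinements that restrict the signature and the number of positive or negative examples. Two of these depend on the parsimony of reductions to string problems due to \citet{Blin12} and \citet{Fraser96}.

We prove the theorem and its refinements from scratch, with three simplifications.

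First, we characterise containment of path queries by a short splicing argument. It follows that entailment is generated by one kind of local step. This step, read forwards and backwards, replaces the four frontier constructions for path and interval queries.

Second, for $\Qd$, a single argument gives a test for being most general, a size bound, and the unique representatives that counting requires. No algorithm for containment is needed.

Third, a word $u_1\sigma u_2\sigma\dots\sigma u_n$, in which the letter $\sigma$ contains all atoms, acts as a disjunction (Lemma~\ref{lem:or}). We use this observation twice: to decompose branching queries, and to write a clause as one positive example over two atoms. The detour through string problems then disappears.

\subsection{Related Work}

Theorem~\ref{thm:main} below is Theorem~19 of \citet{Jung24}, and Theorem~\ref{thm:lower} is their Theorem~21 with better constants in case~$(c)$. We keep several of their ideas. Lemma~\ref{lem:cont} reformulates their Lemma~3, with a different proof. Lemma~\ref{lem:prime} combines a normal form of \citet{Fortin22} with their Lemma~4, and uses the same greedy interleaving. Testing extremality on neighbouring queries is the idea behind frontiers; see also \citet{tenCate23}. The queries $q_{S,p}$ of Section~\ref{sec:sep} correspond to the frontier in their Theorem~11. Our reduction for unbounded signatures is a variant of theirs, as are the positive examples that bound the depth and exclude $\nxt$. We do not need or reprove their Theorem~20, a conditional upper bound for classes that have computable frontiers.

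\citet{Ryzhikov26} extend the results on path queries in several directions that we do not pursue, including logspace verification and the counting of shortest and longest separators. They also work with frontiers, and they leave branching queries aside.

Our clause instance is closest to the clause strings of \citet[Section~3]{Buzzega25}, where a listing of an unbounded alphabet plays the part of the letter $\sigma$. Words of this shape are also familiar from descriptions of the words that avoid a given subsequence~\citep{GL19}. Gap constraints are standard in string matching~\citep{Day22}. Testing containment by giving each `eventually' a fixed length is in the spirit of the canonical models of \citet{Miklau04}.

\section{Data, Queries and Gaps}

A \emph{letter} is a finite set of atoms. A \emph{data instance} is a finite word $\D=\delta_0\delta_1\dots$ of letters, where $\delta_t$ consists of the atoms true at time $t$; beyond the end of the word we put $\delta_t=\emptyset$. Thus timestamps are unary. Instances used as examples must contain an atom. This requirement has no effect on entailment, as one can always add an atom that the queries do not mention.

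\emph{Queries} are built from atoms and $\top$ with $\land$, $\nxt$ and $\Diamond$. The query $\nxt q$ holds at time $t$ if $q$ holds at $t+1$, and $\Diamond q$ holds at $t$ if $q$ holds at some $t'>t$. We write $\D\models q$ if $q$ holds in $\D$ at time $0$. This can be checked in polytime by evaluating subqueries. We write $q\models q'$ if every instance satisfying $q$ satisfies $q'$, and $q\equiv q'$ if the converse holds too.

We identify a conjunction of atoms with a letter, so that $\top$ is $\emptyset$. We abbreviate \eqref{eq:path} to $\rho_0o_1\rho_1\dots o_n\rho_n$, often omitting $\rho_0$ if it is empty. The four query classes are as follows:
\begin{itemize}\itemsep=0pt
\item[--] $\Qd$ consists of the queries without $\nxt$;
\item[--] $\Qpnd$ consists of the path queries \eqref{eq:path};
\item[--] $\Qpd$ consists of the path queries without $\nxt$;
\item[--] $\Qint$ consists of the \emph{interval queries} $\Diamond\rho_1\nxt\rho_2\dots\nxt\rho_n$ with $\rho_1\neq\emptyset$.
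\end{itemize}

\noindent\textbf{Gaps.}
A \emph{gap} is a set of distances of one of two kinds, for some $d\ge1$: the \emph{rigid} gap $\nxt^d=\{d\}$ or the \emph{open} gap $\Diamond^d=\{d,d+1,\dots\}$. The elementwise sum of two gaps is a gap. Reading $\nxt$ and $\Diamond$ as $\nxt^1$ and $\Diamond^1$, we can write any path query as
\begin{equation}\label{eq:gap}
q=\rho_0\,g_1\,\rho_1\dots g_k\,\rho_k
\end{equation}
with gaps $g_i$. Then $\D\models q$ iff $q$ has a \emph{match} in $\D$, that is, times $0=t_0<\dots<t_k$ with $\rho_i\subseteq\delta_{t_i}$ and $t_i-t_{i-1}\in g_i$.

An empty letter $\rho_i$ with $i\geq1$ can be removed without changing the meaning of $q$. If $i<k$, we replace $g_i\rho_ig_{i+1}$ by $g_i+g_{i+1}$, and if $i=k$, we drop $g_k\rho_k$. Removing all such letters gives the \emph{gap form} of $q$, in which $\rho_1,\dots,\rho_k\ne\emptyset$. We identify a path query with its gap form, and call $\sum_i\min g_i$ its \emph{depth}. In $\Qpd$, all gaps are open. In $\Qint$, we have $\rho_0=\emptyset$, $k\ge1$ and $g_1=\Diamond$, and the other gaps are rigid.

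\section{Query Containment}

There are two obvious ways to weaken a path query. A \emph{deletion} removes one atom from one letter and restores the gap form. An \emph{enlargement} replaces one gap by a gap that properly contains it. These two operations suffice.

\begin{lemma}\label{lem:cont}
For path queries $q$ and $q'$, we have $q\models q'$ iff $q'$ can be obtained from $q$ by zero or more deletions followed by zero or more enlargements. In particular, equivalent path queries have the same gap form.
\end{lemma}

\begin{proof}
The `if' direction is clear. Let $q$ be as in \eqref{eq:gap} and $q'=\rho'_0g'_1\rho'_1\dots g'_m\rho'_m$, both in gap form. An \emph{embedding} of $q'$ into $q$ is a strictly increasing map $h\colon[0,m]\to[0,k]$ such that
\[
h(0)=0,\qquad \rho'_i\subseteq\rho_{h(i)}\ \ (i\geq 0),\qquad g_{h(i-1)+1}+\dots+g_{h(i)}\subseteq g'_i\ \ (i\geq1).
\]
We say that $g'_i$ \emph{spans} the gaps in this sum. If $g'_i$ is open, the last condition only bounds the minimum of the sum from below. Given an embedding, we obtain $q'$ by deleting the atoms that it does not use and then enlarging the sums to the $g'_i$. So it suffices to show that $q\models q'$ yields an embedding. We use induction on the number of open gaps in $q$.

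If there are none, take the instance that has $\rho_0,\dots,\rho_k$ at the prescribed distances and is empty elsewhere. It satisfies $q$, and hence $q'$. As $\rho'_1,\dots,\rho'_m\neq\emptyset$, a match of $q'$ in it gives an embedding.

Otherwise write $q=\alpha\,\Diamond^d\,\beta$, and let $M$ exceed both $d$ and the depth of $q'$. The queries $\alpha\,\nxt^d\,\beta$ and $\alpha\,\nxt^M\,\beta$ entail $q$, and hence $q'$. By induction, $q'$ has an embedding $h$ into the first and an embedding $h'$ into the second. If no rigid gap of $q'$ spans the displayed $\nxt^d$ under $h$, then $h$ is also an embedding into $q$.

If some rigid gap does, extend it to a maximal run $\rho'_a\dots\rho'_b$ of letters joined by rigid gaps. Then $h(a)$ lies in $\alpha$ and $h(b)$ lies in $\beta$. No rigid gap of $q'$ is long enough to span $\nxt^M$, so $h'$ sends the whole run into $\alpha$ or the whole run into $\beta$. We splice the two embeddings:
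\begin{itemize}\itemsep=0pt
\item[--] in the first case, use $h'$ up to and including $b$, and $h$ after $b$;
\item[--] in the second case, where necessarily $a>0$, use $h$ before $a$, and $h'$ from $a$ on.
\end{itemize}
The gap of $q'$ at which we switch, if there is one, is open by maximality of the run, and it still spans every gap that it spanned under $h$. Each other gap of $q'$ is mapped within $\alpha$ or within $\beta$ by one of $h$ and $h'$. So the result is an embedding into $q$.

Finally, if $q\equiv q'$, then neither query has more atom occurrences than the other. So no deletion takes place in either direction, and corresponding gaps contain each other.
\end{proof}

We write $q\to q'$, and call this a \emph{step}, if $q'\ne q$ is obtained from $q$ by at most one deletion followed by at most one enlargement. By Lemma~\ref{lem:cont}, $q'$ is then strictly weaker than $q$.

\begin{lemma}\label{lem:chain}
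Let $\Q\in\{\Qpnd,\Qpd,\Qint\}$. If $q'\in\Q$ is strictly weaker than $q\in\Q$, then there is a chain $q\to\dots\to q'$ within $\Q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cont}. The classes $\Qpnd$ and $\Qpd$ are closed under both operations. For $\Qint$, only the first gap can have been enlarged, since the other gaps of $q'$ are rigid. So we carry out the deletions one at a time, and reset the first gap to $\Diamond$ after each.
\end{proof}

\begin{example}
We have $\Diamond A\nxt B\to\Diamond B$, by deleting $A$ and enlarging $\Diamond^2$ to $\Diamond$. We also have $\nxt^2A\to\Diamond^2A$. Here it matters that the whole gap changes at once: the operations listed in \citet[Theorem~7]{Jung24} change one operator at a time and miss this strengthening of $\Diamond^2A$.
\end{example}

The next observation serves both the upper and the lower bounds.

\begin{lemma}\label{lem:or}
Let $\rho_1,\dots,\rho_n\subseteq\sigma$, and let $\D=\delta\,u_1\sigma u_2\sigma\dots\sigma u_n$ for a letter $\delta$ and possibly empty words $u_i$. If, for some $i$, a letter of $u_i$ contains $\rho_i$, then $\D\models\Diamond\rho_1\dots\Diamond\rho_n$. The converse holds if $\rho_n\ne\emptyset$.
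\end{lemma}

\begin{proof}
Place $\rho_i$ on that letter, and the other $\rho_j$ on the $n-1$ displayed copies of $\sigma$. If there is no such $i$, then, by induction on $j<n$, a match places $\rho_j$ no earlier than the $j$th displayed copy of $\sigma$. This leaves no place for $\rho_n\neq\emptyset$.
\end{proof}

A \emph{branch} is an atom or a query $\Diamond\rho_1\dots\Diamond\rho_n$ with $n\geq1$ and $\rho_n\neq\emptyset$.

\begin{lemma}\label{lem:prime}
Every query in $\Qd$ is equivalent to $\bigwedge S$ for a finite set $S$ of branches. If such a conjunction entails a branch $p$, then some member of $S$ entails $p$.
\end{lemma}

\begin{proof}
If $p_1,\dots,p_m$, $m\ge1$, start with $\Diamond$, then $\Diamond(\rho\land p_1\land\dots\land p_m)\equiv\bigwedge_i\Diamond(\rho\land p_i)$, because the earliest of the $m$ witnesses on the right is a witness on the left. Together with $\Diamond\top\equiv\top$, this gives the first claim by induction on the query.

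For the second claim, suppose that each $s\in S$ holds in an instance $\D_s\not\models p$. If $p$ is an atom, the letterwise union of the $\D_s$ satisfies $\bigwedge S$ but not $p$. Let $p=\Diamond\rho_1\dots\Diamond\rho_n$. Place $\rho_1,\rho_2,\dots$ in turn as early as possible in the word $\D_s$, until some $\rho_j$ cannot be placed. This gives a factorisation
\[
\D_s=\delta_0\,v_1\gamma_1v_2\dots\gamma_{j-1}v_j,\qquad j\le n,
\]
where $\rho_i$ is placed on the letter $\gamma_i$ and no letter of $v_i$ contains $\rho_i$. Let $u_i$ be the concatenation of the words $v_i$ arising from all $s\in S$, and let $\sigma$ contain all atoms involved. The instance $\sigma u_1\sigma u_2\dots\sigma u_n$ is obtained from each $\D_s$ by adding atoms and inserting letters after time $0$, so it satisfies $\bigwedge S$. By Lemma~\ref{lem:or}, it does not satisfy $p$.
\end{proof}

\section{Example Sets and Extremal Separators}\label{sec:sep}

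An \emph{example set} $E=(E^+,E^-)$ consists of two finite sets of data instances, with $E^+\neq\emptyset$. A query in a class $\Q$ is a \emph{$\Q$-separator} of $E$ if it holds in every member of $E^+$ and in no member of $E^-$. It is \emph{most specific} if no $\Q$-separator is strictly stronger, and \emph{most general} if none is strictly weaker. Separators are always counted up to equivalence.

Let $\mathsf{sig}(E)$ be the set of atoms in $E$, and let $T$ be the length of a longest instance in $E$. Call a path query \emph{small} if its atoms are in $\mathsf{sig}(E)$ and its depth is at most $T$. Every path query that holds in a positive example is small, and small queries have polynomial size.

\begin{lemma}\label{lem:local}
For $\Q\in\{\Qpnd,\Qpd,\Qint\}$, one can decide in polytime, given $E$ and a $\Q$-separator $q$, whether $q$ is most general, and whether it is most specific.
\end{lemma}

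\begin{proof}
A query that lies between two separators also separates $E$. So, by Lemma~\ref{lem:chain}, $q$ is most general iff there is no $\Q$-separator $q'$ with $q\to q'$. Likewise, it is most specific iff there is no $\Q$-separator $q'$ with $q'\to q$.

It remains to list the small $q'$ of either kind. Neither operation increases the depth, so every gap involved takes one of $2T$ values. To perform or undo an enlargement, we choose a gap and a larger or smaller value for it. To perform a deletion, we choose an atom occurrence. To undo one, we choose an atom and add it to an existing letter, or make it a new letter that splits a gap into two summands, or append it after a new gap. In all, there are polynomially many choices.
\end{proof}

We turn to $\Qd$. For a finite set $S$ of branches and $p\in S$, put
\[
q_{S,p}\;=\;\bigwedge(S\setminus\{p\})\ \land\ \bigwedge\{p'\mid p\to p'\}.
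\]
Each $p'$ here is a branch or $\top$. Call $S$ \emph{tight} if $\bigwedge S$ separates $E$ and, for every $p\in S$, the query $q_{S,p}$ holds in some $\D_p\in E^-$. For a set of small branches, tightness can be checked in polytime by listing steps as above.

\begin{lemma}\label{lem:tight}
The map $S\mapsto\bigwedge S$ is a bijection from the tight sets to the most general $\Qd$-separators of $E$. A tight set has at most $|E^-|$ members, all of them small.
\end{lemma}

\begin{proof}
Write a most general separator as $\bigwedge S$, where no member of $S$ entails another. By Lemma~\ref{lem:prime}, $q_{S,p}$ does not entail $p$, so it is strictly weaker than $\bigwedge S$. It therefore holds in some negative example, and $S$ is tight.

Conversely, let $S$ be tight. Its members hold in the positive examples, so they are small. Since $\D_p$ falsifies $p$ and no other member of $S$, we have $|S|\le|E^-|$.

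We claim that $S\subseteq S'$ whenever $S'$ is a finite set of branches such that $\bigwedge S'$ separates $E$ and $\bigwedge S\models\bigwedge S'$. Let $p\in S$. Some $r\in S'$ is false in $\D_p$. By Lemma~\ref{lem:prime}, a member of $S$ entails $r$. That member is false in $\D_p$, so it is $p$. If $r\ne p$, then Lemmas~\ref{lem:cont} and~\ref{lem:chain} give a step $p\to p'$ with $p'\models r$, contrary to $\D_p\models p'$. Hence $p=r\in S'$.

By the claim, no separator is strictly weaker than $\bigwedge S$, and two tight sets with equivalent conjunctions are equal.
\end{proof}

\section{Complexity}

A function is in $\sharp$P if it counts the accepting runs of a nondeterministic polytime machine. A language is in US if it consists of the inputs on which such a machine has exactly one accepting run~\citep{Blass82}. We use the Cook--Levin theorem in its parsimonious form: for every such machine, each input can be turned in polytime into a CNF that has as many satisfying assignments as the machine has accepting runs~\citep[Chapters~2 and~17]{Arora09}.

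\begin{theorem}\label{thm:main}
Let $\Q\in\{\Qpnd,\Qpd,\Qint\}$. Computing the number of most specific $\Q$-separators of a given example set is $\sharp\mathrm{P}$-complete, and deciding whether this number is $1$ is $\mathrm{US}$-complete. Both statements also hold for most general $\Q$-separators and for most general $\Qd$-separators.
\end{theorem}

For the upper bounds, it suffices to give a machine with one accepting run per separator of the required kind. For the three path classes, it guesses a small gap form, with atoms listed in a fixed order. It checks that this is a $\Q$-separator and applies Lemma~\ref{lem:local}. By Lemma~\ref{lem:cont}, different guesses are inequivalent. For $\Qd$, the machine guesses a set of at most $|E^-|$ small branches, listed in a fixed order, and accepts if the set is tight. This is correct by Lemma~\ref{lem:tight}.

The lower bounds hold in the following stronger form. For Theorem~\ref{thm:main} alone, the reduction for case~$(a)$ and the last paragraph of the proof are enough.

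\begin{theorem}\label{thm:lower}
Let $\Q\subseteq\Qpnd$. For most specific and for most general $\Q$-separators, counting is $\sharp\mathrm{P}$-hard and deciding whether there is exactly one is $\mathrm{US}$-hard in each of these cases:
\begin{itemize}\itemsep=0pt
\item[$(a)$] $\Q$ contains $\Diamond\rho$ for all letters $\rho\ne\emptyset$, and $|E^-|=1$;
\item[$(b)$] $\Q=\Qint$ or $\Q\supseteq\Qpd$, with $|E^-|=1$ and $|\mathsf{sig}(E)|=2$;
\item[$(c)$] $\Q\supseteq\Qpd$, with $|E^+|=2$ and $|\mathsf{sig}(E)|=2$.
\end{itemize}
Both lower bounds also hold for most general $\Qd$-separators with $|E^-|=1$ and $|\mathsf{sig}(E)|=2$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF, and view its clauses as subsets of the set $L=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$ of literals. Without changing the number of satisfying assignments, we may assume that $n\geq2$, that no clause is $\emptyset$ or $L$, and that every $\{x_i,\bar x_i\}$ is a clause. Call $X\subseteq L$ \emph{total} if it meets every $\{x_i,\bar x_i\}$, and \emph{good} if it is total and includes no clause. Thus $X$ is good iff it is the set of literals that are false under some satisfying assignment.

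For $(a)$ and $(b)$, we define queries $q_X$ for $X\subseteq L$. We also construct in polytime a set $P$ of instances, an instance $\Neg$, and an instance $\D_C$ for each clause $C$, such that:
\begin{itemize}\itemsep=0pt
\item[(i)] every query in $\Q$ that holds throughout $P$ is equivalent to some $q_X$, and for good $X$ the query $q_X$ is in $\Q$ and holds throughout $P$;
\item[(ii)] $\Neg\not\models q_X$ iff $X$ is total;
\item[(iii)] for total $X$, we have $\D_C\models q_X$ iff $C\not\subseteq X$.
\end{itemize}
Then the $\Q$-separators of $E=(P\cup\{\D_C\mid C\in\varphi\},\{\Neg\})$ are exactly the $q_X$ with $X$ good. In each construction these queries are distinct, have the same gaps, and contain $n$ atom occurrences each. By Lemma~\ref{lem:cont}, they are pairwise incomparable, so each is both most specific and most general. The reduction is thus parsimonious, which gives both lower bounds. Below, $\prod$ denotes concatenation.

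\smallskip\noindent\emph{Case $(a)$.}
Use the literals as atoms, let $q_X=\Diamond X$, and put
\[
P=\{\emptyset L,\ \emptyset\emptyset L\},\qquad
\Neg=\emptyset\prod_{i=1}^n(L\setminus\{x_i,\bar x_i\}),\qquad
\D_C=\emptyset\prod_{\ell\in C}(L\setminus\{\ell\}).
\]
A path query true in $\emptyset L$ has $\rho_0=\emptyset$, atoms in $L$ and depth at most $1$, and $\emptyset\emptyset L$ excludes the gap $\nxt$. This gives (i). Conditions (ii) and (iii) hold because $\Diamond X$ is true in $\Neg$ or $\D_C$ iff $X$ is contained in a letter of the respective product.

\smallskip
From now on, let $\sigma=\{A,B\}$. For $X\subseteq L$, let the letter $X_i$ contain $A$ iff $x_i\in X$, and $B$ iff $\bar x_i\in X$. Put $w(X)=X_1\dots X_n$. Then $X$ is total iff no $X_i$ is empty. Note that a path query true in $\emptyset\sigma^n$ has $\rho_0=\emptyset$, atoms in $\sigma$ and depth at most $n$. By appending empty letters, we can write it with exactly $n$ operators.

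\smallskip\noindent\emph{Case $(b)$ for $\Qint$.}
Let $q_X=\Diamond X_1\nxt X_2\dots\nxt X_n$, and put
\[
P=\{\emptyset\sigma^n\},\qquad
\Neg=\emptyset\sigma^{n-1}\emptyset\sigma^{n-1},\qquad
\D_C=\prod_{\ell\in C}\emptyset\,w(L\setminus\{\ell\}).
\]
Condition (i) follows from the note above. If $X_i=\emptyset$, we match $q_X$ in $\Neg$ by placing $X_i$ on the middle $\emptyset$. If $X$ is total, a match needs $n$ consecutive nonempty letters. There are none in $\Neg$, which gives (ii). In $\D_C$, they must form one of the words $w(L\setminus\{\ell\})$. This word carries a match iff $\ell\notin X$, which gives (iii).

\smallskip\noindent\emph{Case $(b)$ for $\Q\supseteq\Qpd$.}
Let $q_X=\Diamond X_1\Diamond X_2\dots\Diamond X_n$, and put
\[
P=\{\emptyset\sigma^n,\ \emptyset(\emptyset^n\{A\}\emptyset^n\{B\})^n\},\qquad
\Neg=\emptyset(\emptyset\sigma)^{n-1}\emptyset,\qquad
\D_C=\emptyset\,u_1\sigma u_2\dots\sigma u_n,
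\]
where $u_i=\prod_{a\in C_i}(\sigma\setminus\{a\})$. In the second member of $P$, the nonempty letters are at distance more than $n$ from each other and from time $0$. So the gap form of a query that holds throughout $P$ has no rigid gap. Conversely, if $X$ is good, then every $X_i$ is a singleton, and $q_X$ holds throughout $P$. This gives (i). Lemma~\ref{lem:or}, with the one-letter word $\emptyset$ in place of each $u_i$, gives (ii). For total $X$, the same lemma says that $\D_C\models q_X$ iff some $X_i$ omits an atom of $C_i$, which is (iii).

\smallskip\noindent\emph{Case $(c)$.}
Keep $q_X$, $P$ and $\Neg$ from the previous case. The second member of $P$ does not contain the letter $\sigma$. So the separators of $(P,\{\Neg\})$ are the $q_X$ for which $X$ contains exactly one literal of each variable. Let $\bar C$ be the set of negations of the literals in $C$. For such $X$,
\[
C\subseteq X\quad\text{iff}\quad X\subseteq L\setminus\bar C\quad\text{iff}\quad \emptyset\,w(L\setminus\bar C)\models q_X .
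\]
Adding $\emptyset\,w(L\setminus\bar C)$ as a negative example for each clause $C$ therefore leaves exactly the $q_X$ with $X$ good.

\smallskip\noindent\emph{The class $\Qd$.}
Take the example set built for $\Qpd$ in case~$(b)$; if the signature is unrestricted, the one from case~$(a)$ works equally well. If a conjunction of branches separates it, then one of the branches is false in $\Neg$ and so is a $\Qpd$-separator by itself. Hence every $\Qd$-separator entails some $q_X$ with $X$ good. As these queries are pairwise incomparable separators, they are exactly the most general ones.
\end{proof}

\section{Conclusions}

The upper bounds in Theorem~\ref{thm:main} come from one step relation on gap forms, and the refined lower bounds come from writing clauses directly as words. For most specific separators in $\Qpnd$ and $\Qpd$, the two positive examples of Theorem~\ref{thm:lower}$(c)$ cannot be reduced to one. If $E^+=\{\delta_0\dots\delta_t\}$, then $\delta_0\nxt\delta_1\dots\nxt\delta_t$, respectively $\delta_0\Diamond\delta_1\dots\Diamond\delta_t$, entails every separator and is the only candidate.

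All of our reductions use an unbounded number of examples of one kind. They do not settle the complexity of counting most specific separators in these two classes when both $|E^+|$ and $|E^-|$ are bounded, which \citet{Ryzhikov26} list as open.

\end{document}
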